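# Sharp Convergence Rates for Naïve Bayes Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Naïve Bayes regularized logistic regression (NBRLR) uses an $\ell_1$ penalty to shrink logistic regression coefficients toward a data-driven target. With $n$ observations and $p$ predictors, it is known to converge at the rate $\sqrt{p/n}$ when $p=o(n^{1/4})$. We determine its worst-case rate over fixed designs by proving a finite-sample upper bound and a matching lower bound. For bounded predictors with well-conditioned Fisher information, the rate is $\sqrt{p/n}+p^{5/2}/n^2+\lambda\sqrt p/n$, as long as this quantity is bounded and the tuning parameter $\lambda$ is below a critical value of order $n/p$. Above that value the estimator can be inconsistent. Hence the rate $\sqrt{p/n}$ can be guaranteed exactly when $p=O(n^{3/4})$, and consistency exactly when $p=o(n^{4/5})$. Both thresholds also hold for ordinary maximum likelihood, where the guarantees known to us under these assumptions stop at $p\asymp n^{1/2}$.

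*Keywords:* Logistic Regression, Naïve Bayes, Regularization, Diverging Dimension, Fixed Design, Incidental Parameters

## 1. Introduction

Logistic regression (LR) is a standard classifier, but its coefficients become unstable as the number of predictors, $p$, grows relative to the sample size, $n$. Tan, Sherwood and Shenoy (2024) proposed to stabilize them by shrinking toward the naïve Bayes (NB) estimate. Their Theorem 1 gives the resulting NBRLR estimator an error of $O_P(\sqrt{p/n})$ for any shrinkage target. It assumes $p=o(n^{1/4})$, a tuning parameter $\lambda=O(\sqrt n)$, eigenvalue and leverage conditions on the design, and bounds on the third derivatives of the log-likelihood. This paper asks how large $p$ and $\lambda$ can be, and what the error is once the rate $\sqrt{p/n}$ is lost.

Related results for unpenalized LR fall into two groups. The first allows an arbitrary well-conditioned design whose rows have norm at most $M$. Bach (2010, Proposition 2) and Kuchibhotla (2018, Corollary 3.1) control the Hessian on a whole neighborhood of the true coefficients. This gives the rate $\sqrt{p/n}$ when $pM^2/n$ is small, which for bounded predictors means $p\lesssim n^{1/2}$. Liang and Du (2012) announced asymptotic normality for $p=o(n)$, but Zhang (2018) found an error in the proof. Chardon, Pathak and Zhivotovskiy (2026) determine the worst-case likelihood ratio statistic over all fixed designs, and do not study the error of the coefficients.

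The second group reaches nearly linear dimension by assuming more. It includes the M-estimation theory of Portnoy (1984) and He and Shao (2000). It also includes the results of Ostrovskii and Bach (2021), Chardon, Lerasle and Mourtada (2024) and Chen and Mazumdar (2026) for Gaussian or light-tailed random predictors. These last papers track the signal strength more finely than we do, but they do not cover general bounded designs.

Our work belongs to the first group. It differs in that we need no control of the Hessian on a neighborhood, and in that our bounds are matched by examples. The examples use the NB target itself and defeat every choice of $\lambda$, including an oracle's. For bounded predictors the comparison is as follows.

| Result | Tuning parameter | Range for the rate $\sqrt{p/n}$ |
|---|---|---|
| Tan et al. (2024) | $\lambda=O(\sqrt n)$ | $p=o(n^{1/4})$ |
| Bach (2010), Kuchibhotla (2018) | $\lambda=0$ | $p\lesssim n^{1/2}$ |
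| This paper | $\lambda\asymp\sqrt n$ | $p\lesssim n^{1/2}$, sharp |
| This paper | $0\le\lambda\lesssim\min(\sqrt n,\,n/p)$ | $p=O(n^{3/4})$, sharp |

Here $\lesssim$ allows a small constant factor. Our general theorem also gives the range $p=o(n)$ for more regular designs.

Section 2 defines the estimator and proves the upper bound. Section 3 constructs the least favorable designs and proves the lower bound. Section 4 concludes.

## 2. Naïve Bayes Regularized Logistic Regression

### 2.1. Logistic Regression

Let $d=p+1$, and let $X$ be the $n\times d$ matrix with rows $\mathbf x_i^T=(1,x_{i1},\dots,x_{ip})$. The predictors are fixed, and random predictors are handled by conditioning. The labels $y_i\in\{0,1\}$ are independent, with

$$P(y_i=1)=\mu_i=\sigma(\mathbf x_i^T\boldsymbol\beta^*),\qquad \sigma(u)=\frac{e^u}{1+e^u}.\tag{1}$$

Write $\varepsilon_i=y_i-\mu_i$, $w_i=\mu_i(1-\mu_i)$ and $H=\sum_iw_i\mathbf x_i\mathbf x_i^T$. The log-likelihood is $l(\boldsymbol\beta)=\sum_i\{y_i\mathbf x_i^T\boldsymbol\beta-\log(1+e^{\mathbf x_i^T\boldsymbol\beta})\}$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences.

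We use the self-concordance property $|\sigma''|\le\sigma'$ exploited by Bach (2010). It gives

$$e^{-|u|}\sigma'(a)\le\sigma'(a+u)\le e^{|u|}\sigma'(a).\tag{2}$$

### 2.2. The Regularized Estimator

For a target $\boldsymbol\eta\in\mathbb R^d$ and $\lambda\ge0$, define

$$\hat{\boldsymbol\beta}_{\lambda,\boldsymbol\eta}=\arg\min_{\boldsymbol\beta}Z_n(\boldsymbol\beta),\qquad Z_n(\boldsymbol\beta)=-\frac1nl(\boldsymbol\beta)+\frac\lambda n\sum_{j=0}^p|\beta_j-\eta_j|.\tag{3}$$

For $\lambda=0$ this is the maximum likelihood estimator. If no minimizer exists, we count the error as infinite.

NBRLR takes $\boldsymbol\eta$ to be the NB estimate $\hat{\boldsymbol\eta}$. For a continuous predictor, $\hat\eta_j$ is the class 1 mean minus the class 0 mean, divided by the pooled within-class variance. Our arguments do not need the formula for $\hat\eta_0$.

### 2.3. Upper Bound

The upper bound uses two conditions. All quantities in them may depend on $n$.

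**Condition 1.** *We have $\max_i\|\mathbf x_i\|\le M$, and the largest eigenvalue of $H/n$ is at most $B$.*

**Condition 2.** *There are $b>0$ and $0<K\le M$ such that, for every unit vector $\mathbf a$,*
$$\frac1n\sum_{i=1}^nw_i\min\{(\mathbf x_i^T\mathbf a)^2,K^2\}\ge b.$$

With $K=M$, Condition 2 says only that the smallest eigenvalue of $H/n$ is at least $b$. It is therefore no extra assumption for a well-conditioned design. A smaller $K$ records that no direction draws nearly all of its information from a few observations, in the spirit of the small-ball condition of Mendelson (2015). Set

$$h=\frac{M^2}{nb},\qquad \Lambda=\log\left\{\frac Bb\left(e+\frac{dK^2}{nb}\right)\right\},\qquad \lambda_0=\frac{nb}{32K\sqrt d}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose Eq. (1) and Conditions 1 and 2 hold, and let $t\ge1$ satisfy $h(t+\Lambda)\le c$. With probability at least $1-3e^{-t}$, simultaneously for all $\boldsymbol\eta\in\mathbb R^d$ and $\lambda\in[0,\lambda_0]$, the minimizer in Eq. (3) exists, is unique, and satisfies*

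$$\|\hat{\boldsymbol\beta}_{\lambda,\boldsymbol\eta}-\boldsymbol\beta^*\|\le C\left\{\sqrt{\frac{d+t}{nb}}+\frac{KM^2d}{(nb)^2}+\frac{\lambda\sqrt d}{nb}\right\}.\tag{4}$$

*Proof.* As in Bach (2010), we compare the estimator with the Newton step from the truth,
$$\tilde{\boldsymbol\beta}=\boldsymbol\beta^*+H^{-1}\sum_i\varepsilon_i\mathbf x_i.$$
We first show that this step changes the linear predictors very little. We then bound the growth of $Z_n$ away from $\tilde{\boldsymbol\beta}$ at all distances, including those where the growth is only linear.

Let $\mathbf z_i=H^{-1/2}\mathbf x_i$, $h_i=\|\mathbf z_i\|^2$ and $\mathbf G=\sum_i\varepsilon_i\mathbf z_i$. Since $H\succeq nbI$, we have $0<h_i\le h$. Also $\sum_iw_i\mathbf z_i\mathbf z_i^T=I$ and $\sum_iw_ih_i=d$. Put
$$u_i=\mathbf x_i^T(\tilde{\boldsymbol\beta}-\boldsymbol\beta^*)=\sum_k\varepsilon_k\mathbf z_i^T\mathbf z_k.$$
This sum has variance $h_i$, and its coefficients are at most $\sqrt{hh_i}$ in absolute value. Define

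$$\mathcal G=\{i:|u_i|\le\tfrac14\},\qquad T=\sum_iw_iu_i^4,\qquad R^2=\sum_{i\notin\mathcal G}w_ie^{2|u_i|}.$$

*Step 1: bounds on $\mathbf G$ and $T$.* We use Talagrand's inequality in the following form, which follows from Klein and Rio (2005, Theorem 1.1). Let $Y$ be the supremum of a countable family of sums $\sum_if_i(\varepsilon_i)$. Suppose each sum has variance at most $V$, with centered summands bounded in absolute value by $U$. Then $Y\le C(EY+\sqrt{Vt}+Ut)$ with probability at least $1-e^{-t}$.

Let $\|\cdot\|_*$ be a norm with $\|\cdot\|_*\le L\|\cdot\|$. By duality, $\|\mathbf G\|_*$ is such a supremum with $V=L^2$ and $U=L\sqrt h$. Since $ht\le1$,
$$\|\mathbf G\|_*\le C(E\|\mathbf G\|_*+L\sqrt t)$$
with probability at least $1-e^{-t}$.

For the Euclidean norm, $E\|\mathbf G\|\le\sqrt d$. For the norm $\|\mathbf a\|_*=\{\sum_iw_i(\mathbf z_i^T\mathbf a)^4\}^{1/4}$, we may take $L=h^{1/4}$, and $\|\mathbf G\|_*^4=T$. As $E\varepsilon_k^4\le w_k$,
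$$Eu_i^4\le3h_i^2+\sum_kw_k(\mathbf z_i^T\mathbf z_k)^4\le3h_i^2+hh_i^2\le4hh_i,$$
so $ET\le4dh$. Therefore, with probability at least $1-2e^{-t}$,

$$\|\mathbf G\|^2\le C(d+t),\qquad T\le Ch(d+t^2).\tag{5}$$

*Step 2: a bound on $R$.* For $|s|\le1$ we have $Ee^{s\varepsilon_k}\le e^{w_ks^2}$. Fix $i$ and take $\theta=1/(8\sqrt{hh_i})$, so that $\theta\ge1/(8h)\ge2$. Then $Ee^{\pm\theta u_i}\le e^{\theta^2h_i}\le e^{\theta/8}$, and

$$E\big[e^{2|u_i|}\mathbf 1\{|u_i|>\tfrac14\}\big]\le2e^{\theta/8-(\theta-2)/4}\le C\theta^{-2}e^{-\theta/16}\le Chh_ie^{-1/(128h)}.$$

Hence $ER^2\le Cdhe^{-1/(128h)}$. If $c\le1/128$, Markov's inequality gives $R^2\le Cdhe^{-\Lambda}$ with probability at least $1-e^{-t}$. By the definition of $\Lambda$, and for $c$ small enough, this implies

$$R\sqrt{nB}\le C\sqrt{nbdh},\qquad R\sqrt{nB}\le\frac{nb}{32K}.\tag{6}$$

Since $b\le B$, the second inequality also gives $K^2R^2\le nb/2$. The rest of the proof is deterministic, given Eqs. (5) and (6).

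*Step 3: growth of the objective.* Define $r_i$ by $\sigma(\mathbf x_i^T\tilde{\boldsymbol\beta})=\mu_i+w_iu_i+w_ir_i$. By Eq. (2), $|r_i|\le e^{|u_i|}-1-|u_i|$. Thus $|r_i|\le u_i^2\le1/16$ on $\mathcal G$, and $\sum_{i\notin\mathcal G}w_ir_i^2\le R^2$. The choice of $\tilde{\boldsymbol\beta}$ cancels the linear terms in the gradient, so
$$-\nabla l(\tilde{\boldsymbol\beta})=\sum_iw_ir_i\mathbf x_i.$$

Fix a unit vector $\mathbf a$ and $N>0$, and put $v_i=N\mathbf x_i^T\mathbf a$. Let $\Psi(N)$ be $N$ times the right derivative of $N\mapsto nZ_n(\tilde{\boldsymbol\beta}+N\mathbf a)$. The penalty in $nZ_n$ is $\lambda\sqrt d$-Lipschitz, so

$$\Psi(N)\ge\sum_iv_i\{\sigma(\mathbf x_i^T\tilde{\boldsymbol\beta}+v_i)-\sigma(\mathbf x_i^T\tilde{\boldsymbol\beta})\}+\sum_iw_ir_iv_i-\lambda\sqrt d\,N.$$

Let $\phi(v)=v^2/(1+|v|)$. Every term of the first sum is nonnegative. For $i\in\mathcal G$, Eq. (2) shows that the term is at least
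$$e^{-1/4}w_i|v_i|(1-e^{-|v_i|})\ge\tfrac34w_i\phi(v_i).$$

For the second sum, note that
$$|rv|\le\tfrac14\phi(v)+2r^2\qquad\text{whenever }|r|\le\tfrac1{16}.$$
Indeed, if $|v|\ge1$ then $\phi(v)\ge|v|/2$. If $|v|\le1$ then $\phi(v)\ge v^2/2$ and $|rv|\le v^2/8+2r^2$. We apply this inequality on $\mathcal G$. Outside $\mathcal G$, the Cauchy–Schwarz inequality gives $\sum_{i\notin\mathcal G}w_i|r_iv_i|\le R\sqrt{nB}\,N$.

Let $A=\lambda\sqrt d+R\sqrt{nB}$, which is at most $nb/(16K)$. We have shown that
$$\Psi(N)\ge\frac12\sum_{i\in\mathcal G}w_i\phi(v_i)-2T-AN.$$
Because $\phi$ increases in $|v|$, Condition 2 yields

$$\sum_{i\in\mathcal G}w_i\phi(v_i)\ge\frac{N^2}{1+KN}\sum_{i\in\mathcal G}w_i\min\{(\mathbf x_i^T\mathbf a)^2,K^2\}\ge\frac{N^2(nb-K^2R^2)}{1+KN}.$$

Consequently,

$$\Psi(N)\ge\frac{nb}8\min\left(N^2,\frac NK\right)-2T-AN.\tag{7}$$

*Step 4: conclusion.* Consider $N\le1/K$ and $N>1/K$ separately, using $A\le nb/(16K)$ in the second case. In both cases the right side of Eq. (7) is positive when
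$$N>N_0=\frac{8A}{nb}+4\sqrt{\frac T{nb}}+\frac{32KT}{nb}.$$
So $Z_n$ increases along every ray from $\tilde{\boldsymbol\beta}$ beyond distance $N_0$. It is strictly convex because $X$ has full rank. It therefore has a unique minimizer, within distance $N_0$ of $\tilde{\boldsymbol\beta}$.

By Eqs. (5) and (6), each of $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta^*\|$, $R\sqrt{nB}/(nb)$ and $\sqrt{T/(nb)}$ is at most $C\sqrt{(d+t)/(nb)}$. Finally, $K\le\sqrt{nbh}$ gives
$$\frac{KT}{nb}\le C\frac{Khd}{nb}+C(ht)^{3/2}\sqrt{\frac t{nb}}.$$
Adding these bounds proves Eq. (4). □

The event in Theorem 1 does not depend on $\boldsymbol\eta$ or $\lambda$. Both may therefore be chosen from the data, for instance by cross-validation over $[0,\lambda_0]$.

### 2.4. Asymptotic Results

**Corollary 1.** *Suppose Eq. (1) and Conditions 1 and 2 hold with $b$ and $B$ fixed. If $M^2=o(n)$, $pK^2M^4=O(n^3)$, $\lambda=O(\sqrt n)$ and $\lambda\le\lambda_0$, then*
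$$\sup_{\boldsymbol\eta}\|\hat{\boldsymbol\beta}_{\lambda,\boldsymbol\eta}-\boldsymbol\beta^*\|=O_P(\sqrt{p/n}).$$

*Proof.* We have $h\to0$ and $dK^2/n=O(h^{-2})$, so $h\Lambda\to0$. Theorem 1 applies for each fixed $t$, and all three terms of Eq. (4) are $O(\sqrt{p/n})$. □

The choice $K=M$ is always available. The next result gives other choices. Any value of $K$ above $M$ can be replaced by $M$.

**Proposition 1.** *Suppose $H\succeq nb_0I$ for a fixed $b_0>0$.*

*(a) If $n^{-1}\sum_i|\mathbf x_i^T\mathbf a|^3\le\Gamma$ for all unit $\mathbf a$, then Condition 2 holds with $b=b_0/2$ and $K=\Gamma/(2b_0)$.*

*(b) Let the $\mathbf x_i$ be i.i.d. with $E\|\mathbf x_1\|^2=o(n)$. If $E[w_1\min\{(\mathbf x_1^T\mathbf a)^2,K^2\}]\ge2b$ for all unit $\mathbf a$, with $K$ and $b$ fixed, then Condition 2 holds with probability tending to one.*

*(c) Let $p=o(n^{1/4})$ and $X^TX\preceq nb_2I$ with $b_2$ fixed. Suppose the third partial derivatives of $l/n$ are uniformly bounded on the ball of radius $r=C_1\sqrt{p/n}$ about $\boldsymbol\beta^*$. Then, for large $n$, Condition 2 holds with $K=4b_2/(b_0r)$ and $b=(b_0/4)e^{-4b_2/b_0}$.*

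*Proof.* For (a), use $\min(x^2,K^2)\ge x^2-|x|^3/K$ and $w_i\le1/4$.

For (b), the map $x\mapsto w_i\min(x^2,K^2)$ is $K/2$-Lipschitz and vanishes at zero. By symmetrization and contraction, the expected supremum over $\mathbf a$ of the difference between the sample and population means is at most $CK(E\|\mathbf x_1\|^2/n)^{1/2}\to0$.

For (c), let $\psi(s)=n^{-1}\sum_i\sigma'(\mathbf x_i^T\boldsymbol\beta^*+s\mathbf x_i^T\mathbf a)(\mathbf x_i^T\mathbf a)^2$. On $[0,r]$ we have $|\psi'|=O(d^{3/2})$, and $d^{3/2}r\to0$. Hence $\psi\ge b_0/2$ there for large $n$. Now average over $s\in[0,r]$. Since $\int\sigma'=1$, the terms with $|\mathbf x_i^T\mathbf a|>K$ contribute at most $b_2/(rK)=b_0/4$. In the remaining terms the weight is at most $e^{rK}w_i$, by Eq. (2). □

For bounded predictors, (a) with fixed $\Gamma$ and (b) give the rate $\sqrt{p/n}$ for all $p=o(n)$ and $\lambda=O(\sqrt n)$.

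Part (c) is the setting of Tan et al. (2024), who also assume $M^2=o(n)$. There $pK^2M^4=o(n^3)$, and $\lambda_0$ is at least a fixed multiple of $C_1\sqrt n$. Corollary 1 thus recovers their theorem when $C_1$ is large relative to $\lambda/\sqrt n$, which their Taylor expansion also requires.

## 3. Lower Bounds

We now show that all three terms of Eq. (4) are necessary, and that $\lambda_0$ has the right order.

**Theorem 2.** *There are absolute constants $b,c,C>0$ with the following property. Let $p,M,K$ depend on $n$, with $p\to\infty$, $p\le M^2=o(n)$ and $1\le K\le M$. For each of (i) and (ii) below, and all large $n$, there are $X$ and $\boldsymbol\beta^*$ satisfying Condition 2 with $(b,K)$ and*

$$X^TX=nI,\qquad\max_i|\mathbf x_i^T\boldsymbol\beta^*|\le\log3,\qquad\max_i\|\mathbf x_i\|\le CM,\tag{8}$$

*for which the statement holds with probability tending to one. Here $\hat{\boldsymbol\eta}$ is the NB estimate for continuous predictors.*

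*(i) Simultaneously for all $\lambda\ge0$,*
$$\|\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^*\|\ge c\min\left\{1,\ \sqrt{\frac pn}+\frac{KM^2p}{n^2}+\frac{\lambda\sqrt p}n\right\}.$$

*(ii) Simultaneously for all $\lambda>4n/(K\sqrt p)$, we have $\|\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^*\|\ge c$.*

*When $K=M$, the designs can also be chosen with $\max_{i,j}|x_{ij}|\le CM/\sqrt p$.*

By Eq. (8), the predictors are standardized and uncorrelated, and all class probabilities lie in $[1/4,3/4]$. The eigenvalues of $H/n$ lie in $[3/16,1/4]$.

The construction starts from the incidental parameter phenomenon of Neyman and Scott (1948). One block of data has many nuisance intercepts and slightly overestimates a slope. A second block estimates the same slope almost without bias. In a small third block, the slope is a large multiple of the difference between the first two. The logistic loss grows only linearly, so the third block cannot hold this difference near zero, and the small bias is magnified.

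### 3.1. The Designs

Let $\delta=10^{-3}$, $J=4(p-3)$ and $k_0=\lfloor n/(32M^2)\rfloor$. Let $m$ be the least integer that is at least $n/(8K^2)$ and makes $n-m$ even. Then $m,k_0\to\infty$, and $m\le n/(6K^2)$ for large $n$. We use two choices of parameters $(k,\kappa)$.

- The *unlinked design* has $k=\lfloor n/(32p)\rfloor$ and $\kappa=0$.
- The *linked design* has $k=k_0$ and $\kappa=m/(\delta J)$. It is used only when $J\ge mk_0^2$.

Split the observations into blocks $I_1,I_2,I_3$ of sizes $n_1=2Jk$, $n_2=n-n_1-m$ and $m$. For large $n$, both designs have $m\le n_1\le n/4$ and $n_2\ge n/2$. Divide $I_1$ into $J$ groups of size $2k$. Assign signs $\tau_i=\pm1$ that sum to zero in each group, in $I_2$ and in $I_3$. If $m$ is odd, one $\tau_i$ in $I_3$ is set to zero. Define three vectors in $\mathbb R^n$ by their entries on the blocks.

| | $I_1$ | $I_2$ | $I_3$ |
|---|---|---|---|
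| $\mathbf s$ | $\tau_i$ | $\tau_i$ | $0$ |
| $\mathbf v$ | $\kappa\tau_i$ | $-\kappa(n_1/n_2)\tau_i$ | $\tau_i$ |
| $\mathbf e$ | $1-n_1/n$ | $-n_1/n$ | $-n_1/n$ |

Let $\mathbf v^\circ$ be $\mathbf v$ with its entries in $I_3$ set to zero. For large $n$ we have $\kappa\le1$ and $\|\mathbf v\|\ge\sqrt m/2$. In the linked design,

$$\|\mathbf v^\circ\|\le\kappa\sqrt{2n_1}=\frac{2m}\delta\sqrt{\frac kJ}=o(\sqrt m).\tag{9}$$

Next choose a subspace $W\subset\mathbb R^{J/2}$ of dimension $J/4=p-3$. If $K=M$, take a coordinate subspace. Otherwise take one on which $\|\boldsymbol\xi\|_1\ge c\sqrt J\|\boldsymbol\xi\|$. Such a half-dimensional subspace exists by the theorem of Kashin (1977). For $\boldsymbol\xi\in W$, let $\iota(\boldsymbol\xi)\in\mathbb R^n$ equal $\xi_j$ on group $j$, equal $-\xi_j$ on group $j+J/2$, and vanish outside $I_1$.

The vectors $\mathbf 1,\mathbf s,\mathbf v,\mathbf e$ and the space $\iota(W)$ are mutually orthogonal. Let $Q$ be the $n\times p$ matrix whose columns are $\mathbf s,\mathbf v,\mathbf e$ and the images under $\iota$ of an orthonormal basis of $W$, each rescaled to norm $\sqrt n$. When $K=M$, use the coordinate basis.

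Let $F$ be the orthogonal $p\times p$ discrete cosine matrix, whose entries are at most $\sqrt{2/p}$ in absolute value. Order its rows so that the first two are $\mathbf f^T$ and $\mathbf g^T$, where
$$f_j=\sqrt{\frac2p}\cos\frac{\pi(j-1/2)}p,\qquad g_j=\sqrt{\frac2p}\cos\frac{3\pi(j-1/2)}p.$$
With $\nu=\|\mathbf s\|/\sqrt n\ge0.9$, set
$$X=(\mathbf 1,\ QF),\qquad\boldsymbol\beta^*=\nu\log3\cdot(0,\mathbf f^T)^T.$$
Then

$$X\boldsymbol\beta^*=(\log3)\,\mathbf s,\qquad\boldsymbol\mu=\tfrac12\mathbf 1+\tfrac14\mathbf s,\qquad X(0,\mathbf g^T)^T=\sqrt n\,\mathbf v/\|\mathbf v\|.\tag{10}$$

**Lemma 1.** *Both designs satisfy Eq. (8) and Condition 2 with an absolute constant $b$. If $K=M$, their entries are at most $CM/\sqrt p$ in absolute value.*

*Proof.* The first two parts of Eq. (8) hold by construction. Each row of $Q$ has squared norm at most $C(1+n/m+n/n_1+n/k)\le CM^2$, which gives the third.

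If $K=M$, each row of $Q$ has at most four nonzero entries, and the entrywise bound follows from the bound on the entries of $F$. Condition 2 follows from $w_i\ge3/16$ and $|\mathbf x_i^T\mathbf a|\le CM$.

Otherwise, let $\boldsymbol\varphi=X\mathbf a$ with $\|\mathbf a\|=1$. On $I_1$, the entries of $\boldsymbol\varphi$ have the form $\alpha\pm\xi_j\pm\gamma$ with $\boldsymbol\xi\in W$, and every index and sign pattern occurs equally often. The average of $|\alpha\pm\xi_j\pm\gamma|$ over the signs is at least $\max(|\alpha|,|\xi_j|,|\gamma|)$. By the choice of $W$, the mean of $|\varphi_i|$ on $I_1$ is therefore at least $c$ times its root mean square. The same holds on $I_2$ and on $I_3$, where the entries have the form $\alpha+\gamma\tau_i$.

Some block, of size $N\ge m$, carries at least a third of $\|\boldsymbol\varphi\|^2=n$. By the Paley–Zygmund inequality, at least $cN$ of its entries have $\varphi_i^2\ge cn/N$. Hence
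$$\sum_iw_i\min(\varphi_i^2,K^2)\ge c\min(n,mK^2)\ge cn.\qquad\square$$

### 3.2. Proof of Theorem 2

*Step 1: a high-probability event.* Let $P$ and $P_W$ be the orthogonal projections onto the column space of $X$ and onto $\iota(W)$. For a projection of rank $r$, the squared norm of the projected noise has mean at least $3r/16$ and variance at most $r$. By Chebyshev's inequality, with probability tending to one,

$$\|P\boldsymbol\varepsilon\|\ge\frac{\sqrt d}3,\qquad\|P_W\boldsymbol\varepsilon\|\ge\frac{\sqrt J}6,\qquad|\mathbf v^T\boldsymbol\varepsilon|\le d^{1/4}\|\mathbf v\|.\tag{11}$$

In the linked design we have Eq. (9) and $n_2\ge n_1\ge k^3$. So, also with probability tending to one,

$$|\mathbf v^{\circ T}\boldsymbol\varepsilon|\le m,\qquad\Big|\sum_{I_2}\varepsilon_i\Big|\le\frac nk,\qquad\Big|\frac2{n_r}\sum_{I_r}\tau_i\varepsilon_i\Big|\le\frac\delta{2k}\quad(r=1,2).\tag{12}$$

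To find the NB target, let $q=\bar y(1-\bar y)$ and $t_j=n^{-1}\sum_ix_{ij}y_i$ for $j\ge1$. The predictors are standardized, so the class means differ by $t_j/q$ and the pooled variance is $1-t_j^2/q$. Thus $\hat\eta_j=t_j/(q-t_j^2)$. Using the divisor $n-2$ for the variance would change this only by a factor tending to one.

By Eq. (10), $q\to1/4$ in probability and $E\|\mathbf t-\nu\mathbf f/4\|^2\le p/(4n)\to0$. Since $\max_j|f_j|\to0$, it follows that

$$\|(\hat\eta_1,\dots,\hat\eta_p)^T-\nu\mathbf f\|\to0\quad\text{in probability}.\tag{13}$$

Let $c_0\le0.05$ be a small absolute constant, chosen in Step 2. We work on the event where Eq. (11) holds, Eq. (12) holds if the design is linked, and the norm in Eq. (13) is at most $c_0$. This event does not depend on $\lambda$, and everything below holds for large $n$ uniformly in $\lambda$.

Fix $\lambda$. Write $\hat{\boldsymbol\beta}$ for the estimator, $\hat{\boldsymbol\mu}$ for its fitted probabilities, and
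$$\Delta=\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|,\qquad\rho=\lambda\sqrt{d/n}.$$
If $\Delta>c_0$ there is nothing to prove, so assume $\Delta\le c_0$. The optimality conditions are $X^T(\mathbf y-\hat{\boldsymbol\mu})=\lambda\boldsymbol\omega$, where $|\omega_j|\le1$ and $\omega_j=\operatorname{sign}(\hat\beta_j-\hat\eta_j)$ whenever $\hat\beta_j\ne\hat\eta_j$. These conditions and $\sigma'\le1/4$ give

$$\|P(\mathbf y-\hat{\boldsymbol\mu})\|\le\rho,\qquad\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le\sqrt n\,\Delta/4.\tag{14}$$

*Step 2: the penalty pushes the fit along $\mathbf v$.* The slope coordinates of $\hat{\boldsymbol\beta}-\hat{\boldsymbol\eta}$ are within Euclidean distance $2c_0$ of $\nu(\log3-1)\mathbf f$, and $\nu(\log3-1)\ge0.08$. Choose an absolute $\theta>0$ such that $|f_j|\le\theta/\sqrt p$ for at most $p/200$ indices. Then choose $c_0$ so that a vector of norm at most $2c_0$ has at most $p/200$ coordinates of size $0.08\,\theta/\sqrt p$ or more. It follows that $\omega_j=\operatorname{sign}(f_j)$ for all but at most $p/100$ indices $j\ge1$.

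Moreover,
$$\frac1{\sqrt p}\sum_{j=1}^pg_j\operatorname{sign}(f_j)\to\sqrt2\int_0^1\cos(3\pi x)\operatorname{sign}(\cos\pi x)\,dx=-\frac{2\sqrt2}{3\pi}<-0.3.$$
Replacing $\operatorname{sign}(f_j)$ by $\omega_j$ changes the left side by at most $2\sqrt2/100$. Hence $\sum_{j\ge1}g_j\omega_j\le-\sqrt d/4$. The optimality conditions and Eq. (10) now give

$$\mathbf v^T(\hat{\boldsymbol\mu}-\mathbf y)\ge\rho\|\mathbf v\|/4.\tag{15}$$

In the unlinked design the left side is at most $m$. So $\Delta\le c_0$ forces $\rho\le8\sqrt m$, and hence $\lambda\le4n/(K\sqrt p)$. This proves (ii).

*Step 3: the first and third terms of (i).* In either design, Eqs. (11), (14) and (15) give
$$\frac{\sqrt d}3\le\rho+\frac{\sqrt n\,\Delta}4,\qquad\rho\le4d^{1/4}+\sqrt n\,\Delta.$$
For large $d$, these imply $\sqrt n\,\Delta\ge\sqrt d/4$ and then $\rho\le2\sqrt n\,\Delta$. Thus

$$\Delta\ge c\left(\sqrt{p/n}+\lambda\sqrt p/n\right).\tag{16}$$

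If $J<mk_0^2$, then $pK^2M^4\le n^3$, so $KM^2p/n^2\le\sqrt{p/n}$. In that case the unlinked design proves (i).

From now on let $J\ge mk_0^2$ and use the linked design. Since $J/(k\sqrt{mn})\ge cKM^2p/n^2$, it remains to show that

$$\sqrt n\,\Delta\ge\frac{cJ}{k\sqrt m}.\tag{17}$$

*Step 4: the case $\rho>\sqrt{J/k}$.* By Eqs. (12), (14) and (15),
$$\frac{\rho\sqrt m}8\le\mathbf v^T(\hat{\boldsymbol\mu}-\mathbf y)\le2m+\frac{\|\mathbf v^\circ\|\sqrt n\,\Delta}4.$$
Here $\rho\sqrt m\ge m\sqrt k\ge32m$ for large $n$. Using Eq. (9),
$$\sqrt n\,\Delta\ge\frac{\rho\sqrt m}{4\|\mathbf v^\circ\|}\ge\frac{\delta J}{8k\sqrt m},$$
which is Eq. (17).

*Step 5: the case $\rho\le\sqrt{J/k}$.* The fitted linear predictors have the form $\alpha_j+\gamma\tau_i$ on group $j$, and $\alpha_0+\zeta\tau_i$ on $I_2$. Since $n_2(\zeta-\log3)^2\le n\Delta^2$, we have $1\le\zeta\le2$. We will show that $\gamma-\zeta\ge2\delta/k$.

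Define
$$S(\alpha,\gamma)=\sigma(\alpha+\gamma)+\sigma(\alpha-\gamma)-1=\frac{\sinh\alpha}{\cosh\alpha+\cosh\gamma},$$
$$D(\alpha,\gamma)=\sigma(\alpha+\gamma)-\sigma(\alpha-\gamma)=\frac{\sinh\gamma}{\cosh\alpha+\cosh\gamma}.$$
These satisfy the identity

$$D=\tanh(\gamma/2)\,(1-\chi S^2),\qquad\chi=\frac{\cosh\alpha+\cosh\gamma}{\cosh\alpha+1}\in[1,\cosh\gamma].\tag{18}$$

Write $S_j,D_j$ for the values at $(\alpha_j,\gamma)$ when $j\ge1$, and $S_0,D_0$ for the values at $(\alpha_0,\zeta)$. Let $\bar D=J^{-1}\sum_{j\ge1}D_j$.

First, the nuisance intercepts fit noise. Since $P_W\boldsymbol\mu=0$, Eqs. (11) and (14) give $\|P_W\hat{\boldsymbol\mu}\|\ge\sqrt J/6-\rho\ge\sqrt J/12$. The space $\iota(W)$ is orthogonal to $\mathbf 1$ and lies in the span of the group indicators. The mean of $\hat\mu_i-1/2$ on group $j$ is $S_j/2$. Hence $\|P_W\hat{\boldsymbol\mu}\|^2\le(k/2)\sum_{j\ge1}S_j^2$, and

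$$\frac1J\sum_{j=1}^JS_j^2\ge\frac1{72k}.\tag{19}$$

Second, the corresponding effect on $I_2$ is negligible. The indicator of $I_2\cup I_3$ is in the column space of $X$. Eqs. (12) and (14), together with $m\le J\le n/k$, give
$$\frac{n_2|S_0|}2\le\rho\sqrt n+m+\frac nk\le\frac{3n}k.$$
So $|S_0|\le12/k$. By Eq. (18), $D_0\ge\tanh(\zeta/2)-\delta/k$ for large $n$.

Third, the block $I_3$ has little influence. Its contribution to the left side of Eq. (15) is at most $m$. Also $(2/n_r)\sum_{I_r}\tau_i\mu_i=1/2$ for $r=1,2$. Eqs. (12) and (15) therefore give
$$0\le\mathbf v^T(\hat{\boldsymbol\mu}-\mathbf y)\le\frac{\kappa n_1}2\left(\bar D-D_0+\frac\delta k\right)+m.$$
Since $\kappa n_1/2=mk/\delta$, we obtain
$$\bar D\ge D_0-\frac{2\delta}k\ge\tanh(\zeta/2)-\frac{3\delta}k\ge0.4.$$

In particular $\gamma>0$. Eqs. (18) and (19) then give $\bar D\le\tanh(\gamma/2)\{1-1/(72k)\}$. It follows that $\tanh(\gamma/2)\ge0.4$ and
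$$\tanh(\gamma/2)-\tanh(\zeta/2)\ge\frac1k\left(\frac1{180}-3\delta\right)\ge\frac\delta k.$$
Thus $\gamma-\zeta\ge2\delta/k$.

Let $\vartheta$ be the coefficient of $\mathbf v$ in the orthogonal expansion of $X\hat{\boldsymbol\beta}$. The corresponding coefficient of $X\boldsymbol\beta^*$ is zero. By construction $\gamma-\zeta=\vartheta\kappa(1+n_1/n_2)$, so $\vartheta\ge\delta/(\kappa k)$. Therefore
$$\sqrt n\,\Delta\ge\vartheta\|\mathbf v\|\ge\frac{\delta^2J}{2k\sqrt m}.$$
This proves Eq. (17), which together with Eq. (16) gives (i). □

### 3.3. The Thresholds for Bounded Predictors

For fixed $b$ and $B$, the assumption $h(t+\Lambda)\le c$ holds for each fixed $t$ and large $n$ whenever $M^2\log d=o(n)$. In that range, Theorems 1 and 2 match in all of $n,p,M,K$ and $\lambda$, up to the point where the error is of constant order.

Call a sequence of models *bounded* if the $|x_{ij}|$ are uniformly bounded and the eigenvalues of $H/n$ stay bounded away from zero and infinity.

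**Corollary 2.** *Let $p\to\infty$ and $p=o(n)$.*

*(a) For every bounded sequence, every target and every $\lambda=o(n/p)$,*
$$\|\hat{\boldsymbol\beta}_{\lambda,\boldsymbol\eta}-\boldsymbol\beta^*\|=O_P\left(\sqrt{\frac pn}+\frac{p^{5/2}}{n^2}+\frac{\lambda\sqrt p}n\right),$$
*provided $p\log p=o(n)$. If also $\lambda=O(\sqrt n)$, the error is $O_P(\sqrt{p/n})$ when $p=O(n^{3/4})$, and $o_P(1)$ when $p=o(n^{4/5})$.*

*(b) There is a bounded sequence on which, with probability tending to one,*
$$\inf_{\lambda\ge0}\|\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^*\|\ge c\min\left(1,\frac{p^{5/2}}{n^2}\right).$$
*Hence no tuning rule guarantees the rate $\sqrt{p/n}$ unless $p=O(n^{3/4})$, or consistency unless $p=o(n^{4/5})$.*

*(c) Let $\lambda\asymp\sqrt n$. If $p=o(\sqrt n)$, the error is $O_P(\sqrt{p/n})$ on every bounded sequence. If $p/\sqrt n\to\infty$, NBRLR is inconsistent on some bounded sequence.*

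*Proof.* For the upper bounds, apply Theorem 1 with $K=M\asymp\sqrt p$, so that $\lambda_0\asymp n/p$. For the lower bounds, apply Theorem 2 with $K=M=\sqrt p$. □

## 4. Conclusion

The worst-case error of NBRLR has three parts. They are the sampling error $\sqrt{p/n}$, a magnified incidental parameter bias $KM^2p/n^2$, and the shrinkage bias $\lambda\sqrt p/n$. For bounded predictors, this extends the range of the classical rate from $p=o(n^{1/4})$ to $p=O(n^{3/4})$, and the exponent cannot be raised. The same conclusion holds for ordinary maximum likelihood.

The results also bear on tuning. The usual scale $\lambda\asymp\sqrt n$ is safe for all bounded designs only up to $p\asymp\sqrt n$. Beyond that point, a guarantee over all such designs requires $\lambda$ to be of order $n/p$ or smaller.

Our lower bounds concern the estimators in Eq. (3) on constructed designs. They are not minimax bounds over all estimators, and Proposition 1 shows that regular designs behave better. We have not optimized the constants or the logarithm in the leverage assumption of Theorem 1.
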